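# Counting proofs up to βη-equality in minimal logic with disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of proofs of a formula of minimal propositional logic (with →, ∧, ∨, ⊤), counted up to βη-equality with the full η-rule for disjunction, is computable. In particular, its finiteness is decidable. Two variants follow by translation: intuitionistic logic with *ex falso* restricted to atoms and subject to no equation, and classical logic with proofs compared through a call-by-name continuation semantics. The η-rule for falsity is not covered.

## 1 Introduction

This paper gives an algorithm that counts the proofs of a formula of minimal logic when βη-equal proofs are identified. Equivalently, it computes the cardinalities of the hom-sets of the free cartesian closed category with binary coproducts.

We represent the classes of proofs by canonical forms and give each form a rank. We show that there are infinitely many classes exactly when some form has a rank above an explicit threshold, and that this condition is decidable.

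For implication alone, the problem was solved by Ben-Yelles (see [10], chapter 8), and Hirokawa [11] showed that infinity is PSPACE-complete. David and Zaionc [4] treat all the connectives, in minimal, intuitionistic and classical logic. They count normal terms under a syntactic restriction called fairness, and they note that a non-local rule such as $\mu\alpha.(\alpha\,M)=M$ is an obstacle to their method. Wells and Yakobowski [17] and Espírito Santo, Matthes and Pinto [8, 9] also count cut-free terms or decide their finiteness. With disjunction, infinitely many such terms may be βη-equal, so these counts differ from ours, even as to finiteness (example 2). Our count needs no fairness condition and is invariant under isomorphism of formulae.

The closest result is that of Scherer and Rémy [14], whose algorithm tells whether a formula with disjunctions has zero, one, or at least two proofs up to βη. We obtain the exact number, by an argument independent of theirs. To our knowledge, even the decidability of its finiteness is new.

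Canonical forms for disjunction are due to Altenkirch, Dybjer, Hofmann and Scott [2]; see also [3, 13], and [16] for their use in program enumeration. The tables defined below are a presentation of these forms, and their division into layers follows the saturation of [14]. The new results are in sections 3.5 to 3.7.

## 2 The logic

### 2.1 Formulae and proofs

**Definition 1.** Formulae and terms are given by
$$F::=X\mid\top\mid F\to F\mid F\wedge F\mid F\vee F$$
$$M::=x\mid\lambda x.M\mid MM\mid\langle\rangle\mid\langle M,M\rangle\mid\pi_iM\mid\mathrm{in}_iM\mid\mathrm{case}\ M\ \mathrm{of}\ (x_1.M,\,x_2.M)$$
with the usual typing rules. Here $X$ ranges over atoms and, since the logic is minimal, $\bot$ is an atom. A *proof* of $F$ is a closed term of type $F$.

### 2.2 Equality of proofs

**Definition 2.** βη-equality is the least congruence containing the well-typed instances of the following equations, where the bound variables of the η-rules are fresh:
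$$(\lambda x.M)M'=M[x:=M'],\qquad \pi_i\langle M_1,M_2\rangle=M_i,$$
$$\mathrm{case}\ \mathrm{in}_iM\ \mathrm{of}\ (x_1.M_1,x_2.M_2)=M_i[x_i:=M],$$
$$M=\lambda x.Mx,\qquad M=\langle\pi_1M,\pi_2M\rangle,\qquad M=\langle\rangle,$$
$$M'[z:=M]=\mathrm{case}\ M\ \mathrm{of}\ (x_1.M'[z:=\mathrm{in}_1x_1],\ x_2.M'[z:=\mathrm{in}_2x_2]).$$
We write $\#(F)\in\mathbb N\cup\{\infty\}$ for the number of βη-classes of proofs of $F$.

A *set model* interprets atoms by sets, $\top$ by a singleton, and $\to,\wedge,\vee$ by function space, product and disjoint union.

**Theorem 3.** *Two proofs of $F$ are βη-equal iff they have the same value in every set model.*

*Proof.* This is the completeness theorem of Dougherty and Subrahmanyam [7]. In the present form it is contained in [13]. The empty type of [13] is a conservative addition, since a strict initial object can be adjoined to any cartesian closed category with binary coproducts. ∎

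### 2.3 Clauses and focused terms

**Definition 4.** A *clause* is an implication $\Gamma\Rightarrow P$, where $\Gamma$ is a list of clauses. Its *target* $P$ is either an atom or a disjunction $\Delta_1\vee\dots\vee\Delta_m$ of $m\ge2$ lists of clauses. Lists are finite, possibly empty, and stand for conjunctions.

A term is *focused* if it is normal for β and the permutative conversions, is η-expanded, and decomposes each variable of conjunctive or disjunctive type as soon as it is bound.

**Lemma 5.**

1. *Every formula is effectively isomorphic to a conjunction of clauses.*
2. *Every proof is βη-equal to a focused one. In $m$-ary notation, the focused proofs of a clause have the form $u$ below, where a body $h(\vec u)$ has atomic type:*
$$u::=\lambda\vec x.t\qquad t::=h(\vec u)\mid\mathrm{in}_j(\vec u)\mid\mathrm{case}\ h(\vec u)\ \mathrm{of}\ (\vec y_j.t_j)_j.$$

*Proof.* Both items are known. The first is the exp-log normal form of [12]. It is obtained by currying, the unit laws, the distribution of $\wedge$ over $\vee$ and of $\to$ over $\wedge$, and $(A\vee B)\to C\cong(A\to C)\wedge(B\to C)$. The second is the completeness of focusing [13]. ∎

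**Theorem 6.** *For formulae $F$ of minimal logic, $\#(F)$ is computable from $F$. When it is finite, one can also compute a list containing exactly one proof from each class.*

*Proof.* By lemma 5 and the equality $\#(A\wedge B)=\#(A)\cdot\#(B)$, where $0\cdot\infty=0$, it suffices to treat a clause. This is done in theorem 22. ∎

## 3 Proof of the main result

We fix a clause $N_0$. Let $n$ be the number of clauses occurring in it, including itself. In sections 3.1 to 3.7, every clause is one of these and every target is one of their targets. Put
$$D=(n+2)(n^2+n+1).$$

### 3.1 The idea of the proof

The η-rule for $\vee$ lets us move a case analysis out of any abstraction on whose variables it does not depend. It also lets us forget the order of the analyses and drop the useless ones. What remains of an abstraction is a function from the outcomes of its analyses to its results. We call this function a table.

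Like Ben-Yelles, we then prove a stretching property and a shrinking property. Disjunction creates a difficulty for each.

- Repeating part of a proof need not give a new proof. A repeated analysis may move outwards and merge with the original. We therefore stretch a table while preserving the variables on which it depends.
- Two hypotheses of the same type cannot be identified, because analyses of them may have different outcomes. So there is no evident finite set of goals. We show that it is enough to preserve three pieces of information about a table at a time, and we use Dickson's lemma for the multiplicities.

### 3.2 Tables

A *context* is a set of names, finite or not, each having a clause as its type. Let $H$ and $Y$ be disjoint contexts, whose names are called *old* and *local* respectively. We define a set $T(H,Y,P)$ of tables, each with a finite support in $H\cup Y$.

For $N=\Gamma\Rightarrow P$ we put $E(K,N)=T(K,\Gamma,P)$. Here $\Gamma$ is regarded as a list of bound names, renamed when necessary to avoid $K$. For $u\in E(K,N)$ we put $\mathrm{fv}(u)=\mathrm{supp}(u)\cap K$.

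**Definition 7.** The definition is inductive: the *arguments* $u_i$ are tables already constructed.

1. A *call* over a context $K$ is an expression $h(u_1,\dots,u_k)$, where the *head* $h\in K$ has type $N_1,\dots,N_k\Rightarrow Q$ and $u_i\in E(K,N_i)$. It is a *test* if $Q$ is a disjunction.
2. If $P$ is an atom, a *leaf* of type $P$ is a call whose head has target $P$. If $P=\Delta_1\vee\dots\vee\Delta_m$, it is an expression $\mathrm{in}_j(\vec u)$ with arguments of types $\Delta_j$. The support of a call or leaf consists of its head, if any, and the names in the $\mathrm{fv}(u_i)$.
3. A test is *new* if its support is not included in $H$. Let $K(H,Y)$ be the least context containing $H\cup Y$ and the *outputs* of all new tests over it. A test $\tau$ with target $\Delta_1\vee\dots\vee\Delta_m$ has one output, a fresh name $\tau.j.i$, for the $i$-th clause of each $\Delta_j$.
4. An *oracle* $O$ assigns to each new test over $K(H,Y)$ an *outcome*, which is the index of a disjunct. The names of $H\cup Y$ are *available* under $O$. A test or leaf is available if all the names of its support are. The output $\tau.j.i$ is available if $\tau$ is available and $O(\tau)=j$.
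5. A *table* $f\in T(H,Y,P)$ is a function from oracles to leaves of type $P$ over $K(H,Y)$ that is computed by some finite decision tree. On every oracle, the tree must ask only available tests and return an available leaf.
6. A test $\tau$ is *essential* in $f$ if $f$ differs on two oracles that differ only at $\tau$. The *components* of $f$ are its essential tests and its values. Its *support* is the set of names of $H\cup Y$ in the supports of its components. Its *depth* is 1 plus the maximal depth of an argument of a component, with $\max\emptyset=0$.

Tables that differ only by dummy coordinates are identified. The components of $f$ occur in every tree computing $f$.

We say that a new test or a leaf *depends* on the names of its support, and that an output depends on its test. We close this relation under reflexivity and transitivity. It has no nontrivial cycle, and each object depends on finitely many others.

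**Lemma 8.** *Let $f$ be a table.*

1. *If $O'$ agrees with $O$ on the tests available under $O$, then $f(O')=f(O)$.*
2. *Every test on which a component depends is essential.*
3. *Some tree for $f$ asks only essential tests.*

*Proof.* For item 1, the two oracles follow the same branch of a tree for $f$.

For item 2, suppose that $\tau$ is not essential and that $\tau.j.i$ is in the support of a component. In any oracle we can give $\tau$ an outcome other than $j$ without changing $f$. Doing so makes the component unavailable. For a value this contradicts the definition of tables, and for an essential test it contradicts item 1.

For item 3, ask available essential tests until none is left. By item 2, their availability is determined by the answers. Two oracles following the same branch agree on the available essential tests. Since $f$ depends only on its essential coordinates, item 1 shows that they give the same value. ∎

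**Remark.** A table is thus a finite object. It belongs to $T(H',Y',P)$ whenever $H'$ and $Y'$ contain the old and the local names of its support. Injective type-preserving renamings of the old and the local names act injectively on tables.

### 3.3 Tables and proofs

The next proposition is the normal form theorem of [2] in our presentation. We prove it because the sequel relies on the exact definition of tables.

**Proposition 9.** *There is an effective map from $E(\emptyset,N_0)$ to proofs of $N_0$ that meets each βη-class exactly once.*

*Proof.* Given a table $f$, take a tree as in lemma 8(3). Write each question as a case analysis whose branches bind the outputs, and translate the arguments recursively. For $f\in E(K,N)$, also abstract the local names.

In a set model, values for $H\cup Y$ determine an oracle $O$. One successively evaluates the tests whose support has received values, and gives values to the outputs of the outcome obtained. The other tests are unavailable and get arbitrary outcomes. The body of the term has the value of the leaf $f(O)$. So its value does not depend on the chosen tree, and we call it the value of $f$.

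*Every class is met.* Let $O$ be an oracle for $(\emptyset,Y)$, and let $K=K(\emptyset,Y)$. Let $\theta$ map the free variables of a focused term to available names of the same types; it need not be injective. Define
$$\begin{aligned}
\mathrm{ev}(h(\vec u),\theta,O)&=\theta(h)(\mathrm{ev}(\vec u,\theta,O)),\\
\mathrm{ev}(\mathrm{in}_j(\vec u),\theta,O)&=\mathrm{in}_j(\mathrm{ev}(\vec u,\theta,O)),\\
\mathrm{ev}(\mathrm{case}\ h(\vec u)\ \mathrm{of}\ (\vec y_j.t_j)_j,\theta,O)&=\mathrm{ev}(t_k,\theta[\vec y_k:=(\tau.k.i)_i],O),\\
\mathrm{ev}(\lambda\vec x.t,\theta,O)&=\big(O'\mapsto\mathrm{ev}(t,\theta[\vec x:=\vec x],O\cup O')\big).
\end{aligned}$$
In the third line, $\tau=\mathrm{ev}(h(\vec u),\theta,O)$ and $k=O(\tau)$. The last line uses $K(\emptyset,Y\cup\vec x)=K(K,\vec x)$: an oracle for $(\emptyset,Y\cup\vec x)$ consists of $O$ and an oracle $O'$ for $(K,\vec x)$.

By induction on the term, for fixed $\theta$ the result is computed from $O$ by a finite tree that asks available tests and returns an object whose free names are available. Only abstraction needs comment. In the tree for $t$, follow $O$ at the tests over $K$, and keep all consistent branches at the other tests. Each branch kept is followed by some $O\cup O'$. Hence the tests and names over $K$ that we meet are available under $O$, and the remaining tree defines a table.

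The same induction shows that, if $O$ is determined by values for $Y$, the term and its image under $\mathrm{ev}$ have the same value. Take $Y=\emptyset$ and apply lemma 5(2) and theorem 3.

*No class is met twice.* We build a separating model. Let $G$ contain countably infinitely many names of each type, called generators, and now let $K=K(\emptyset,G)$.

Let $S\subseteq K$ be finite. Let $\vec g$ be a list of distinct generators of types $\Gamma$ on which no name of $S$ depends. Define $\iota:K(S,\Gamma)\to K$ to be the identity on $S$, to send $\Gamma$ to $\vec g$, and to send $\tau.j.i$ to $(\iota\tau).j.i$. Names outside $S$ go to names depending on a generator of $\vec g$, and it follows by induction that $\iota$ is injective.

Choose an oracle $\Omega$ for $(\emptyset,G)$ with the following property. For all $S$ and $\Gamma$, every finite part of an oracle for $(S,\Gamma)$ is extended by $\Omega\circ\iota$ for some $\vec g$ avoiding any prescribed finite set. These are countably many requirements. Each is met by taking generators on which no previously decided test depends.

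For $u\in E(K,\Gamma\Rightarrow P)$, let $u[\vec g]$ be the leaf $\iota(u(\Omega\circ\iota))$. If $u\neq u'$, then $u[\vec g]\ne u'[\vec g]$ for some $\vec g$ avoiding any given finite set.

Interpret each atom by the set of calls over $K$, together with one extra point. By induction on $N$, we define when an element of type $N$ *represents* a table of $E(K,N)$, and we define a value $\hat h$ for each $h\in K$ of type $N$.

- An element $a$ represents $u$ if, for all $\vec g$ avoiding some finite set, $a(\hat g_1,\dots,\hat g_k)$ represents the leaf $u[\vec g]$. A leaf of atomic type is represented only by itself. A leaf $\mathrm{in}_j(\vec u)$ is represented by the elements $\mathrm{in}_j(\vec a)$ such that $\vec a$ represents $\vec u$. By induction and the choice of $\Omega$, an element represents at most one table.
- Suppose that $\vec a$ represents $\vec u$, and let $c=h(\vec u)$. If the target is atomic, put $\hat h(\vec a)=c$. Otherwise put $\hat h(\vec a)=\mathrm{in}_j((\widehat{c.j.i})_i)$, where $j=\Omega(c)$. On other tuples $\hat h$ is arbitrary.

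Give each $h$ the value $\hat h$. We show by induction on depth that the value of $u$ represents $u$. Run the tree of $u$ on the values of a fresh $\vec g$, with the invariant that each name $z$ introduced so far has the value $\widehat{\iota z}$. By induction, the values of the arguments of the next test $\tau$ represent the arguments of $\iota\tau$. So the outcome is $\Omega(\iota\tau)$ and the invariant is preserved. The leaf reached is $u(\Omega\circ\iota)$ and, again by induction, its value represents $u[\vec g]$.

Distinct tables of $E(\emptyset,N_0)$ therefore have distinct values. ∎

### 3.4 Some operations on tables

A new test is *first* if its support is included in $H\cup Y$. Its support then meets $Y$. Let $Z$ be the set of outputs of the first tests, so that $K(H,Y)=K(H\cup Y,Z)$.

Fixing an assignment $w$ of outcomes to the first tests turns $f$ into a table $f_w\in T(H\cup Y,Z,P)$, called a *residual*. The following facts come from the definition and lemma 8.

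- The components of $f$ are its essential first tests and the components of its residuals.
- The local names in the support of $f_w$ are outputs, selected by $w$, of essential tests.
- A non-constant table has an essential first test.
- Let $\mathcal B$ be a finite set of first tests. For each assignment $v$ on $\mathcal B$, let $g_v\in T(H\cup Y,Z,P)$ use as local names only outputs selected by $v$. Then asking $\mathcal B$ and continuing with $g_v$ defines a table whose residuals are the $g_v$.

**Definition 10.** The *parts* of a constant table are the arguments of its value. The parts of any other table are its residuals and the arguments of its essential first tests. The *rank* $\rho(f)$ is 1 plus the maximal rank of a part.

This is well defined. An argument has smaller depth, and a residual of a non-constant table has no greater depth and fewer essential tests.

**Lemma 11.** *For finite $H$ and $Y$, the tables of $T(H,Y,P)$ of rank at most $r$ form a finite set that can be computed.*

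*Proof.* Use induction on $r$. Finitely many leaves and first tests over $H\cup Y$ have all their arguments of rank less than $r$. There are finitely many assignments on these tests. Each selects finitely many outputs, and so allows finitely many residuals of rank less than $r$. ∎

**Lemma 12 (merging).** *Let $e,e'\in T(H,Y,P)$, and let $\tau$ be essential in $e'$. There is a table $e''$ such that:*

1. *$\tau$ and all the components of $e$ are components of $e''$;*
2. *every component of $e''$ is a component of $e$ or of $e'$;*
3. *if $\tau$ is first, every residual of $e$ is a residual of $e''$, and $\rho(e'')\le1+\max(\rho(e),\rho(e'))$.*

*Proof.* If $\tau$ is essential in $e$, take $e''=e$. Otherwise, take two oracles that differ only at $\tau$ and on which $e'$ differs. The test $\tau$ is available under both, and one of them, $O_0$, satisfies $e'(O_0)\ne e(O_0)$. Let $j=O_0(\tau)$ and put
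$$e''(O)=\begin{cases}e'(O)&\text{if $\tau$ is available under $O$ and }O(\tau)=j,\\ e(O)&\text{otherwise.}\end{cases}$$
The condition is decided by asking, in order and while they are available, the tests on which $\tau$ depends. These are essential in $e'$. So $e''$ is a table and item 2 holds.

For $j'\ne j$, we have $e''(O[\tau:=j'])=e(O)$ for every $O$. Hence the components of $e$ are components of $e''$, and $O_0$ shows that $\tau$ is essential.

If $\tau$ is first, the same equation shows that the residuals of $e$ are retained. Moreover, every residual of $e''$ is one of $e$ or of $e'$. With item 2, this gives the bound on the rank. ∎

**Lemma 13 (replacement).** *Let $u$ be an argument of a component $c$ of $f\in T(H,Y,P)$, and let $S\subseteq H$. Let $u'$ have the type of $u$ and satisfy $\mathrm{fv}(u)\subseteq\mathrm{fv}(u')\subseteq\mathrm{fv}(u)\cup S$. Let $c'$ be $c$ with $u'$ in place of $u$. Then $c'$ is a component of a table $f'$ such that*
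$$\mathrm{supp}(f)\subseteq\mathrm{supp}(f')\subseteq\mathrm{supp}(f)\cup S.$$

*Proof.* We may assume that $c'$ is not a component of $f$. If $c$ is a value, change it into $c'$. The essential tests stay the same.

If $c$ is a test, then $c$ and $c'$ have the same head and the same support outside $H$. Define $\pi$ along the construction of $K(H,Y)$. It fixes $H\cup Y$, exchanges $c$ and $c'$, acts on any other test by renaming its support, and sends $\sigma.j.i$ to $(\pi\sigma).j.i$.

The names in the supports of $c$ and $c'$ depend on neither test, so $\pi$ fixes them. By induction, $\pi$ is an involution, and an object is available under $O\circ\pi$ iff its image is available under $O$. Thus $f'(O)=\pi(f(O\circ\pi))$ is a table, whose components are the images of those of $f$. Each component other than $c$ keeps the same names of $H\cup Y$. ∎

### 3.5 Stretching

**Definition 14.** A table of $T(H,Y,P)$ is *tame* if only finitely many tables of this set have the same support. A *chain* of $f$ is a sequence $\tau_1,\dots,\tau_l$ of essential tests such that, for each $k<l$, the support of $\tau_{k+1}$ contains an output $y_k$ of $\tau_k$.

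**Lemma 15.** *The chains of a tame table have length at most $n+1$.*

*Proof.* Among the finitely many tables with the given support, choose $f$ with a longest chain $\tau_1,\dots,\tau_l$. We may assume that $H\cup Y=\mathrm{supp}(f)$. Suppose that $l\ge n+2$. Then $y_a$ and $y_b$ have the same type for some $a<b<l$.

We repeat the segment between them. Put $y'_a=y_b$. For $a<k\le b$, let $\sigma_k$ be $\tau_k$ with $y_{k-1}$ renamed $y'_{k-1}$, and let $y'_k$ be the output of $\sigma_k$ corresponding to $y_k$. Each renaming is injective, because $y'_{k-1}$ depends on $y_b$ and no name in the support of $\tau_k$ does.

Define $\iota$ on $K(H,Y)$ to fix $H\cup Y$, to send $y_b$ to $y'_b$, and to send any other output $\sigma.j.i$ to $(\iota\sigma).j.i$. It fixes the objects that do not depend on $y_b$, and sends the others to objects that depend on $y'_b$. The $\sigma_k$ depend on $y_b$ but not on $y'_b$, so they are not in its image. In particular, only $y_b$ is sent to $y'_b$. Thus $\iota$ remains injective throughout its inductive definition. Put
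$$f'(O)=\begin{cases}\iota(f(O\circ\iota))&\text{if $y'_b$ is available under }O,\\ f(O)&\text{otherwise.}\end{cases}$$
In the first case, $\iota$ sends objects available under $O\circ\iota$ to objects available under $O$. So $f'$ is a table.

Given $O$, define $O^*$ by $O^*\circ\iota=O$, by giving each $\sigma_k$ the outcome that selects $y'_k$, and by the outcome 1 elsewhere. It agrees with $O$ on the tests that do not depend on $y_b$. Hence $y'_b$ is available under $O^*$ iff $y_b$ is available under $O$.

If $y_b$ is available under $O$, then $f'(O^*)=\iota(f(O))$ by definition. If it is not, lemma 8(1) gives $f'(O^*)=f(O^*)=f(O)$, and $\iota$ fixes this leaf. So $f'(O^*)=\iota(f(O))$ in all cases.

Changing $O$ at one test $\sigma$ changes $O^*$ only at $\iota\sigma$. Therefore $\iota$ sends the components of $f$ to components of $f'$, and the two tables have the same support. By lemma 8(2),
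$$\tau_1,\dots,\tau_b,\ \sigma_{a+1},\dots,\sigma_b,\ \iota\tau_{b+1},\dots,\iota\tau_l$$
is a chain of $f'$. Its length exceeds $l$, a contradiction. ∎

**Lemma 16.** *The depth of a tame table is at most $n^2+n+1$.*

*Proof.* Choose $e_0$ of maximal depth $d$ among the tables with the given support. Choose $e_1,\dots,e_{d-1}$ such that $e_{i+1}$ is an argument of a component $c_i$ of $e_i$, and $e_i$ has depth $d-i$. For $i\ge1$ we have $e_i\in E(H_i,N_i)$, where $H_1\subseteq H_2\subseteq\cdots$.

We claim that there are no $1\le a<b$ with $N_a=N_b$ such that either (i) $c_a$ is a test, or (ii) all of $c_a,\dots,c_{b-1}$ are values. Suppose otherwise. Put $S=\mathrm{fv}(e_a)$, and regard $e_a$ also as an element of $E(H_b,N_b)$. We build a table $e'_a$ deeper than $e_a$, with $\mathrm{fv}(e'_a)=S$.

In case (i), apply lemma 12 to $e_b$, $e_a$ and the test $c_a$. The resulting table $e'_b$ is at least as deep as $e_a$, hence deeper than $e_b$, and
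$$\mathrm{fv}(e_b)\subseteq\mathrm{fv}(e'_b)\subseteq\mathrm{fv}(e_b)\cup S.$$
For $i=b-1,\dots,a$, use lemma 13 to put $e'_{i+1}$ in place of $e_{i+1}$. Each resulting $e'_i$ is deeper than $e_i$ and satisfies the corresponding inclusions. For $i=a$ they give $\mathrm{fv}(e'_a)=S$.

In case (ii), put $e'_b=e_a$. For $i=b-1,\dots,a$, obtain $e'_i$ from $e_i$ by putting $e'_{i+1}$ in place of $e_{i+1}$ in the value $c_i$. By descending induction,
$$S\subseteq\mathrm{fv}(e'_i)\subseteq\mathrm{fv}(e_i)\cup S.$$
Since $S\subseteq H_i$, the new leaf is available whenever $c_i$ is, so $e'_i$ is a table. It is deeper than $e_i$, and again $\mathrm{fv}(e'_a)=S$.

In both cases, apply lemma 13 for $i=a-1,\dots,0$, with no additional names. This gives a table deeper than $e_0$ with the same support, a contradiction. The claim follows.

By (i), the indices $a\ge1$ at which $c_a$ is a test have distinct types $N_a$, so there are at most $n$ of them. Cutting after these indices divides $e_1,\dots,e_{d-1}$ into at most $n+1$ segments. By (ii), each segment has at most $n$ members. Thus $d-1\le n(n+1)$. ∎

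**Proposition 17.** *If $\rho(f)>D$, infinitely many tables of rank greater than $D$ have the same support as $f$.*

*Proof.* We show by induction on depth that a tame table $f$ satisfies $\rho(f)\le(n+2)\,\mathrm{depth}(f)$.

The arguments of its components are tame. Otherwise, lemma 13 would put infinitely many different components into the finitely many tables with the support of $f$.

Suppose that a descending sequence of parts starts from $f$ with $l$ passages to a residual. Then $f$ has a chain of length $l$. Indeed, the last table of which a residual is taken has an essential first test. If $l>1$, its support contains an output of an essential first test of the preceding table, and so on. So $l\le n+1$ by lemma 15. After at most $n+2$ steps, the sequence has therefore ended or reached an argument of a component of $f$. This proves the inequality.

By lemma 16, tame tables have rank at most $D$. A table of greater rank thus shares its support with infinitely many tables. By lemma 11, only finitely many of these have rank at most $D$. ∎

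### 3.6 Shrinking

**Definition 18.**

1. The *size* of a table is $\|f\|=\max(\rho(f),|\mathrm{supp}(f)|)$.
2. The *marks* of $f$ are the names of its support and the integers from 1 to $\min(\rho(f),D+1)$.
3. Let $S$ be a set of marks of $f\in T(H,Y,P)$. A *substitute* for $(f,S)$ is a table of $T(H,Y,P)$ that has all the marks in $S$ and whose support is included in that of $f$.
4. For $r\ge1$, $f$ is *$r$-good* if $(f,S)$ has a substitute of size at most $r$ for every set $S$ of at most three marks of $f$.

By lemma 11, there are finitely many tables of size at most $r$ up to renaming, and we can list them.

**Lemma 19.** *There is a computable function $\varphi(r,k)$ with the following property. If $k\ge1$, $f$ is $r$-good, $\|f\|>\varphi(r,k)$, and $S$ is a set of at most two marks of $f$, then $(f,S)$ has $k$ distinct substitutes of size at most $\varphi(r,k)$.*

*Proof.* Take $\varphi(r,k)\ge\max(D,2n(r+k))$ so large that each table of size at most $r$ and rank greater than $D$ shares its support with $k$ tables of rank greater than $D$ and size at most $\varphi(r,k)$. By proposition 17, a search finds such a number.

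If $\rho(f)>D$, take a substitute of size at most $r$ for $(f,S\cup\{D+1\})$. The $k$ tables associated with it are as required.

Otherwise, $\mathrm{supp}(f)$ has more than $2n(r+k)$ names. More than $r+k$ of them have the same type and are all old or all local. Choose one of these, $z\notin S$, and take a substitute $g$ of size at most $r$ for $(f,S\cup\{z\})$. At least $k$ of these names are outside $\mathrm{supp}(g)$. Renaming $z$ to each of them gives $k$ substitutes with distinct supports. ∎

**Lemma 20.** *There is a computable function $\psi(r)\ge r$ such that a table whose parts are all $r$-good is $\psi(r)$-good.*

*Proof.* In this proof, "bounded" means bounded by a number computable from $r$ and $N_0$. Let $f$ be the table and $S$ a set of at most three of its marks. We may assume that $H\cup Y=\mathrm{supp}(f)$, so that any table of $T(H,Y,P)$ with the marks $S$ is a substitute. We ignore the mark 1, which every table has.

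Suppose that $f$ is constant. A name in $S$ is the head of its value or a mark of an argument. For an integer $s\in S$, some argument has the mark $s-1$. Replace each argument by a substitute of size at most $r$ for the marks so assigned to it. The result is a substitute of bounded size.

Suppose now that $f$ is not constant, and let $\mathcal A\ne\emptyset$ be its set of essential first tests. Residuals of $f$ are indexed by assignments on $\mathcal A$. Say that a residual or a first test *carries* a name if the name is in its support. Say that it carries an integer $s$ if the residual, or an argument of the test, has the mark $s-1$. Every mark of $S$ is carried by a residual or by a test of $\mathcal A$.

*A construction.* Suppose we are given:

- a set $W$ of at most three assignments on $\mathcal A$;
- for each $w\in W$, a table $g_w$ of bounded size with $\mathrm{supp}(g_w)\subseteq\mathrm{supp}(f_w)$;
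- possibly a test $\tau\in\mathcal A$, together with at most one mark that it carries.

We build a table of bounded size in three steps.

1. *Selecting tests.* Choose $\mathcal B\subseteq\mathcal A$ containing $\tau$, the tests that have an output in the support of some $g_w$, and a test separating each two members of $W$. Let $m$ bound the number of outcomes of a test. For each type, also include either all the tests of $\mathcal A$ whose head has that type, or at least $rm$ of them. This can be done with $|\mathcal B|$ bounded.

2. *Choosing residuals.* To the restriction of $w\in W$ to $\mathcal B$, attach $g_w$. Let $v$ be any other assignment on $\mathcal B$. For each type of head for which tests were omitted, $v$ gives some outcome to at least $r$ tests with a head of that type. Extend $v$ to an assignment $w$ on $\mathcal A$ by giving that outcome to the omitted tests. Take a substitute of size at most $r$ for $(f_w,\emptyset)$. It uses outputs of at most $r$ tests. The omitted tests among these can therefore be matched injectively with unused tests of $\mathcal B$ having the same type of head and the same outcome. Rename the outputs accordingly and attach the result to $v$.

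3. *Shrinking tests.* For each $\sigma\in\mathcal B$, choose a name of $Y$ in its support. Unless it is the head, assign it as a mark to an argument in which it is free. For $\tau$, also assign the given mark to an argument, as in the constant case. Each argument receives at most two marks. Use lemma 19 to replace each argument of size greater than $\varphi(r,|\mathcal B|)$ by a substitute. The result $\sigma'$ is a first test with the same head. Either $\sigma'=\sigma$, or there are at least $|\mathcal B|$ choices for $\sigma'$. Treating the unchanged tests first, we can thus make the $\sigma'$ pairwise distinct. Rename the outputs of each $\sigma$ into those of $\sigma'$ in the attached tables.

Asking the tests $\sigma'$ and continuing with the attached tables defines a table of bounded size. Up to one injective renaming of outputs, the $g_w$ are among its residuals. The test $\tau'$ carries the given mark.

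*Marks carried by residuals.* For each such mark of $S$, choose a residual $f_w$ that carries it. Let $W$ be the set of these assignments. Let $g_w$ be a substitute of size at most $r$ that carries the marks for which $f_w$ was chosen. The construction gives a table $g^0$ whose residuals carry all these marks.

*Marks carried by tests.* Let $\tau\in\mathcal A$ be given with at most one mark. There are $w,w'$ differing only at $\tau$ such that $f_w\ne f_{w'}$. Keep each of these two residuals if its size is at most $\varphi(r,2)$, and otherwise replace it using lemma 19. We can do this so that the results $g_w$ and $g_{w'}$ are distinct. The construction, with $W=\{w,w'\}$, gives a table in which $\tau'$ is essential and carries the mark.

Do this once for each remaining mark of $S$. If no mark remains, do it for one arbitrary test of $\mathcal A$. Merge the resulting tables successively into $g^0$ by lemma 12, along the tests $\tau'$. There are at most three merges, so the final table has bounded size. It is not constant, it has all the residuals of $g^0$, and each $\tau'$ is essential in it. Hence it has all the marks of $S$. ∎

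**Proposition 21.** *One can compute $r$ such that every table is $r$-good.*

*Proof.* We use saturation of upward closed sets, as in the verification of well-structured systems [1].

A *request* is a tuple $(H,Y,P,S)$, where $H$ and $Y$ are finite and $S\subseteq H\cup Y\cup\{1,\dots,D+1\}$ has at most three elements. Let $U_r$ be the set of requests for which $T(H,Y,P)$ contains a table of size at most $r$ with the marks $S$.

Up to renaming, a request is given by a member of a finite set, describing $P$ and $S$, and a vector of $\mathbb N^{2n}$, counting the other old and local names of each type. Each $U_r$ is upward closed in this vector, and $U_r\subseteq U_{r+1}$. By Dickson's lemma [6], an increasing sequence of upward closed subsets of $\mathbb N^{2n}$ is eventually constant. So $U_r=U_{\psi(r)}$ for some $r$.

This equality is decidable by lemma 11, since it suffices to check the requests with at most $\psi(r)$ names. We can therefore find such an $r$.

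We show by induction on rank that every table $f$ is $r$-good. Its parts are $r$-good, so $f$ is $\psi(r)$-good by lemma 20. Thus every request formed from its support, its target and at most three of its marks is in $U_{\psi(r)}=U_r$. This says that $f$ is $r$-good. ∎

### 3.7 Proof of theorem 6

**Theorem 22.** *Let $r$ be given by proposition 21. If $E(\emptyset,N_0)$ contains a table $f$ with $D<\rho(f)\le r$, then $\#(N_0)=\infty$. Otherwise, $\#(N_0)$ is the number of tables of $E(\emptyset,N_0)$ of rank at most $D$.*

*Proof.* By proposition 9, $\#(N_0)=|E(\emptyset,N_0)|$. The first assertion follows from proposition 17.

For the second, a table $f$ of rank greater than $D$ would give a substitute for $(f,\{D+1\})$ of size at most $r$. Its rank would be greater than $D$ and at most $r$, contrary to the assumption. So all tables of $E(\emptyset,N_0)$ have rank at most $D$. ∎

All the constructions are effective in $N_0$. Lemma 11 lets us decide which case holds and list the tables in the second case. Proposition 9 turns them into proofs. This proves theorem 6.

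**Remark.** We have not determined the complexity of deciding finiteness. The exact number cannot be written out in elementary time (example 5).

### 3.8 Other logics

For **intuitionistic logic**, allow the rule "from $\bot$ infer $X$" for the atoms $X_1,\dots,X_k$ of $F$ other than $\bot$, and add no equation. This system is complete for provability. The number of proofs of $F$ in it is
$$\#\big((\bot\to X_1)\to\dots\to(\bot\to X_k)\to F\big),$$
which theorem 6 computes.

We do not treat the η-rule for $\bot$, which identifies all proofs from inconsistent hypotheses. Under that rule, adding a hypothesis can identify distinct proofs, whereas our argument uses the inclusion $E(H,N)\subseteq E(H',N)$ for $H\subseteq H'$.

For **classical logic**, take formulae built from atoms, $\bot$, $\to$, $\wedge$ and $\vee$, and de Groote's λμ-calculus [5], as in [4]. It has terms $(\alpha\,M):\bot$ for $\alpha:\neg A$ and $M:A$, and $\mu\alpha.M:A$ for $\alpha:\neg A$ and $M:\bot$. As in [15], we compare proofs through a call-by-name continuation translation.

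Let $R$ be a fresh atom. Put $A^+=A^-\to R$, where
$$X^-=X,\qquad\bot^-=\top,\qquad(A\to B)^-=A^+\wedge B^-,$$
$$(A\wedge B)^-=A^-\vee B^-,\qquad(A\vee B)^-=(A^+\to R)\wedge(B^+\to R).$$
Variables $x:A$ and $\alpha:\neg A$ get the types $A^+$ and $A^-$. The translation $M^\circ:A^+$ of $M:A$ is given by $x^\circ=x$ and
$$\begin{aligned}
(\lambda x.M)^\circ\langle x,k\rangle&=M^\circ k,&(MM')^\circ k&=M^\circ\langle M'^\circ,k\rangle,\\
\langle M_1,M_2\rangle^\circ(\mathrm{in}_ik)&=M_i^\circ k,&(\pi_iM)^\circ k&=M^\circ(\mathrm{in}_ik),\\
(\mu\alpha.M)^\circ\alpha&=M^\circ\langle\rangle,&(\alpha\,M)^\circ k&=M^\circ\alpha,\\
(\mathrm{in}_iM)^\circ\langle k_1,k_2\rangle&=k_iM^\circ,&(\mathrm{case}\ M\ \mathrm{of}\ (x_i.M_i)_i)^\circ k&=M^\circ\langle\lambda x_1.M_1^\circ k,\lambda x_2.M_2^\circ k\rangle.
\end{aligned}$$
Call two classical proofs equal if their translations are βη-equal. This equality contains the reduction rules of [4]. It also contains the rule left aside there, $\mu\alpha.(\alpha\,M)=M$ for $\alpha$ not free in $M$.

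**Proposition 23.** *Up to this equality, $F$ has $\#(F^+)$ classical proofs. This number is therefore computable.*

*Proof.* We must show that each focused proof of $F^+$ is βη-equal to a translation. After decomposition, its variables are of three kinds: $x:A^+$, $\alpha:X$, and the two projections of some $\gamma:(A_1\vee A_2)^-$. None of them yields a disjunction, so no further case analysis occurs. We prove three statements by simultaneous induction on focused terms in such contexts.

(a) *A term of type $R$ equals $M^\circ\langle\rangle$ for some $M:\bot$.* If it is $xk$, apply (c) to $k$ and $x$. Otherwise it is $(\pi_i\gamma)u$. Then $u=M'^\circ$ by (b), and we take $M=(\gamma\ \mathrm{in}_iM')$.

(b) *A term of type $A^+$ equals some $M^\circ$.* It decomposes its argument and has a term of type $R$ in each branch. Apply (a) to the branches and follow the decomposition. Use an abstraction for $\to$, a pair for $\wedge$, a $\mu$ for an atom or a disjunction, and nothing for $\bot$.

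(c) *For a focused $k:A^-$ and any $M:A$, the term $M^\circ k$ equals $M'^\circ\langle\rangle$ for some $M':\bot$.* If $k=\alpha$, take $(\alpha\,M)$. If $k=\langle\rangle$, take $M$. If $A$ is an implication, then $k=\langle M_1^\circ,k'\rangle$ by (b), and we apply (c) to $k'$ and $MM_1$. If $k=\mathrm{in}_ik'$, apply (c) to $k'$ and $\pi_iM$. If $A$ is a disjunction, then $k=\langle\lambda x_1.M_1^\circ\langle\rangle,\lambda x_2.M_2^\circ\langle\rangle\rangle$ by (a), and we take $\mathrm{case}\ M\ \mathrm{of}\ (x_i.M_i)_i$. ∎

The tables for $F^+$ contain no test, so this classical count can also be obtained by the method of Ben-Yelles.

## 4 Examples

We write $\mathbf 2$ for $\top\vee\top$.

**Example 1.** Consider the formula with conclusion $Z$ and hypotheses
$$x_1,\dots,x_k:X,\qquad f:X\to A\vee B\vee C,\qquad g:A\to B\to C\to Z,\qquad z:Z.$$
The tests are the $f(x_i)$. An assignment selecting $a$, $b$ and $c$ outputs of types $A$, $B$ and $C$ allows $1+abc$ leaves. The number of proofs is the product of these numbers over all assignments. It is 1 for $k\le2$ and $2^6=64$ for $k=3$. So even uniqueness can depend on a third copy of a hypothesis.

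**Example 2.** Let
$$F=((X\to\mathbf 2)\to\mathbf 2)\to(X\to\mathbf 2)\to\mathbf 2,$$
and call the hypotheses $q$ and $p$. The terms $q(\lambda x.q(\lambda x.\cdots p\,x))$ give infinitely many normal proofs, none of which contains a case analysis.

By induction on depth, a table of type $X\to\mathbf 2$ has no free name of type $X$. Indeed, its leaves have empty support and, by the induction hypothesis, a test $q(u)$ cannot be new in it. The only test it can ask is $p(x)$, where $x$ is its bound name. There are thus four tables of this type, and four tests $q(u)$ at the outermost level. Hence $\#(F)=2^{2^4}=65536$.

**Example 3.** In example 2, give $p$ the type $X\to X\to\mathbf 2$ instead. Put
$$t_0(x)=p\,x\,x,\qquad t_{k+1}(x)=q(\lambda y.\ p\,x\,y\ \text{and}\ t_k(y)).$$
The support of $t_k(y)$ contains $y$, so this test is new, and it is essential under $\lambda y$. The tables of the proofs $q(\lambda x.t_k(x))$ have unbounded depth. There are infinitely many proofs.

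**Example 4.** Let $F=X\to(X\to X\vee Y)\to Y\to Y$. The $k$-th proof iterates the second hypothesis at most $k$ times. It returns the first $Y$ obtained or, failing that, the third hypothesis. Its table has depth 2 and a chain of length $k$. So $\#(F)=\infty$, and a bound on depth alone does not ensure finiteness.

**Example 5.** Let $B_0=\mathbf 2$ and $B_{k+1}=B_k\to\mathbf 2$. By induction, $B_k$ is isomorphic to a disjunction of $\#(B_k)$ copies of $\top$, and $\#(B_{k+1})=2^{\#(B_k)}$. The finite values of $\#(F)$ therefore have no elementary bound in the length of $F$.

## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. LICS 1996.
2. T. Altenkirch, P. Dybjer, M. Hofmann, P. Scott. Normalization by evaluation for typed lambda calculus with coproducts. LICS 2001.
3. V. Balat, R. Di Cosmo, M. Fiore. Extensional normalisation and type-directed partial evaluation for typed lambda calculus with sums. POPL 2004.
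4. R. David, M. Zaionc. Counting proofs in propositional logic. arXiv:0905.2880, 2009.
5. P. de Groote. Strong normalization of classical natural deduction with disjunction. TLCA 2001.
6. L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.* 35, 1913.
7. D. Dougherty, R. Subrahmanyam. Equality between functionals in the presence of coproducts. *Inform. and Comput.* 157, 2000.
8. J. Espírito Santo, R. Matthes, L. Pinto. Inhabitation in simply-typed lambda-calculus through a lambda-calculus for proof search. arXiv:1604.02086.
9. J. Espírito Santo, R. Matthes, L. Pinto. Coinductive proof search for polarized logic with applications to full intuitionistic propositional logic. TYPES 2020.
10. J. R. Hindley. *Basic Simple Type Theory*. Cambridge University Press, 1997.
11. S. Hirokawa. Infiniteness of proof(α) is polynomial-space complete. *Theoret. Comput. Sci.* 206, 1998.
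12. D. Ilik. The exp-log normal form of types. POPL 2017. arXiv:1502.04634.
13. G. Scherer. Deciding equivalence with sums and the empty type. POPL 2017. arXiv:1610.01213.
14. G. Scherer, D. Rémy. Which simple types have a unique inhabitant? ICFP 2015, 243–255.
15. P. Selinger. Control categories and duality: on the categorical semantics of the lambda-mu calculus. *Math. Structures Comput. Sci.* 11, 2001.
16. Z. Shepherd, O. Kammar, E. Polgreen. NSynC: Normalised synthesis of computation. arXiv:2606.30703, 2026.
17. J. B. Wells, B. Yakobowski. Graph-based proof counting and enumeration with applications for program fragment synthesis. LOPSTR 2004.
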